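# Entropic limits of derivative-biased Monte Carlo for fully coupled systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a Metropolis–Hastings move is limited by the Rényi divergence of order 1/2 between the direct and reverse trial moves. For $n$ coordinates displaced by $\sigma$ each, Smart Monte Carlo uses the force to lower this divergence from $n\sigma^2$ to $n\sigma^6$. We ask how far it can be lowered when the trial move uses $k$ derivatives of the potential at the current point and all coordinates interact. For potentials of mean-field type, the optimal worst-case divergence is of order $n\sigma^{2r_k}$, where $r_k=2k+1-2\lfloor (k+2)/4\rfloor$. The optimal displacement is therefore $n^{-1/(2r_k)}$. An explicit sampler attains it without any convexity assumption. No trial distribution of any form does better, even on uniformly convex potentials. Since $r_k=1,3,3,5,7,9,9,\ldots$, every fourth derivative, beginning with the Hessian, gains nothing. Both bounds follow from one Padé approximation problem, in which detailed balance competes with the normalization of the trial distribution.

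## I. Introduction

A rejection sampler must shorten its steps as the number $n$ of coordinates that move together grows. Predescu [1] traced this effect to a single extensive quantity. Let $\rho=e^{-V}/Z$ be the Boltzmann density on $\mathbb R^n$, with the inverse temperature absorbed in $V$, and let $T(\mathbf y|\mathbf x)$ be the trial distribution. Write $\pi=\rho(\mathbf x)T(\mathbf y|\mathbf x)$ for the law of the direct move and $\pi^\dagger$ for the same law with $\mathbf x$ and $\mathbf y$ exchanged. The accepted moves form the symmetric measure $M=\min\{\pi,\pi^\dagger\}$. Its mass $\mathcal A$ is the average acceptance probability, and it satisfies [1]

$$
\tfrac12e^{-D_{1/2}}\le \mathcal A\le e^{-D_{1/2}/2},\qquad D_{1/2}=-2\log\int\sqrt{\pi\pi^\dagger}. \tag{1}
$$

Force-biased methods [2] reduce $D_{1/2}$ by tilting a window with a weighted Taylor term of the potential. The weight $1/2$ gives Smart Monte Carlo (SMC) [3], also known as the Metropolis-adjusted Langevin algorithm. Ref. [1] shows that this weight cancels the terms of order $\sigma^2$ and $\sigma^4$ for a general interacting potential. It concludes that systems with a thermodynamic limit obey the $n^{-1/6}$ law known for independent particles [4].

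That calculation stops at the first derivative. Suppose the sampler is given $k$ derivatives, together with complete freedom in the choice of window and weights. How many terms can be cancelled when every coordinate is coupled to every other? We answer this question for all $k$.

Call $T$ a *$k$-derivative sampler* if it is a Markov kernel that depends on the potential only through $V(\mathbf x),\nabla V(\mathbf x),\ldots,\nabla^kV(\mathbf x)$. It may depend on these data, on $\mathbf x$ and on $n$ in any measurable way. It need not be Gaussian, factorized or absolutely continuous. We measure its performance by the mean squared displacement

$$
\mathcal J=\int\tau^2\,dM,\qquad \tau=|\mathbf y-\mathbf x|/\sqrt n .
$$

Fix $L\ge5$. Let $\mathcal V_n$ be the class of potentials $V\in C^{2k+2}(\mathbb R^n)$ such that $\rho(|\mathbf x|>3\sqrt n)\le e^{-n}$ and

$$
\|\nabla^jV(\mathbf x)\|\le Ln^{1-j/2},\qquad 1\le j\le 2k+2,\quad |\mathbf x|\le4\sqrt n. \tag{2}
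$$

The norm of a multilinear form is its largest value on unit vectors. Eq. (2) says that $V(\mathbf x)=nF(\mathbf x/\sqrt n)$, where the derivatives of $F$ are bounded independently of the dimension. This is the scaling of mean-field models and of a particle in a high-dimensional random landscape [5]. The class is rotation invariant and requires neither convexity nor decay of correlations.

The exponent that governs the problem is

$$
r=r_k=2k+1-2\left\lfloor\frac{k+2}{4}\right\rfloor . \tag{3}
$$

Throughout, $n$ is sufficiently large, and the positive constants $c,C,\sigma_0$ depend only on $k$ and $L$.

**Theorem 1.** *For each $0<\sigma\le\sigma_0$ there is a $k$-derivative sampler with the following properties for all $V\in\mathcal V_n$. From any point, it proposes a move with $\tau<\sigma/2$ with probability at most $e^{-n/8}$, and*

$$
D_{1/2}\le Cn\sigma^{2r}+Ce^{-cn}. \tag{4}
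$$

**Theorem 2.** *For every $k$-derivative sampler there is $V\in\mathcal V_n$, with $\frac12I\le\nabla^2V\le\frac32I$ everywhere, such that*

$$
M(\tau\ge a)\le Ce^{-cna^{2r}}+2e^{-n}\quad\text{for all }a>0,\qquad \mathcal J\le Cn^{-1/r}. \tag{5}
$$

For $\sigma=n^{-1/(2r)}$, Eqs. (1) and (4) keep $\mathcal A$ away from zero. Together with Eq. (5), this gives

$$
c\,n^{-1/r_k}\le\sup_T\inf_{V\in\mathcal V_n}\mathcal J\le C\,n^{-1/r_k}. \tag{6}
$$

The divergence in Eq. (4) is optimal as well. For any sampler whose steps are as long as those of Theorem 1, Eqs. (1) and (5) produce a potential with $D_{1/2}\ge cn\sigma^{2r}-C$.

Earlier scaling laws concern particular families of samplers, mostly on product distributions. The exponents $r=1$ and $r=3$ are those of Roberts and coworkers [4,6]. Vogrinc, Livingstone and Zanella [7] found $r=3$ throughout the first-order locally balanced family. The closest result is that of Durmus, Roberts, Vilmart and Zygalakis [8], whose Gaussian proposal fMALA reaches $r=5$ on products by using three derivatives. To our knowledge, this is the best published exponent for a sampler that inspects the potential at one point. Samplers that evaluate forces at several points per move can do better [9,10], and they lie outside our definition.

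On the negative side, Refs. [11,12] give lower bounds for specific algorithms. Caracciolo, Pelissetto and Sokal [13] bound the efficiency of any proposal that is reversible for a reference distribution, in terms of the associated specific heat. Theorem 2 restricts only the information available to the proposal. Theorem 1 requires no product structure and goes beyond $r=5$ for every $k\ge4$.

Section II states the approximation problem behind Eq. (3). Section III builds the sampler from its solution, and Section IV derives Theorem 2 from its dual. Section V works out the first few cases. Three supporting calculations are collected in the appendices.

## II. Detailed balance and normalization as an approximation problem

The following calculation motivates the definitions and is not used in the proofs. Let $\mathbf y=\mathbf x+\sigma\eta$, and tilt a standard Gaussian window for $\eta$ by $e^{-W(\mathbf x,\eta)}$. Suppose that

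$$
V+W=Q(U,S)V,\qquad U=\sigma\eta\cdot\nabla,\quad S=\sigma^2\Delta,
$$

for a polynomial $Q$. Translation by $\sigma\eta$ is the operator $e^U$, so the violation of detailed balance is $[Q(U,S)-e^UQ(-U,S)]V$. To first order in $V$, the window stays normalized when $W$ has zero Gaussian mean.

Accordingly, give the variables $u$ and $s$ the weights 1 and 2. Let $\mathcal P_k$ be the space of real polynomials $Q(u,s)$ of weight at most $k$, and let $\mathcal S_k$ be the subspace of those independent of $u$. Define

$$
\delta Q=Q(u,s)-e^uQ(-u,s),\qquad \langle u^{2i}s^l\rangle=(2i-1)!!\,s^{i+l},\qquad\langle u^{2i+1}s^l\rangle=0 . \tag{7}
$$

Thus $\langle Q\rangle\in\mathcal S_k$ is the average of $Q$ over a Gaussian $u$ of variance $s$. The *order* of $Q$ is the smallest weight that occurs in the Taylor series of $\delta Q$.

**Lemma 1.**

*(a) The order of a nonzero $Q\in\mathcal P_k$ is odd and at most $2k+1$.*

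*(b) Every $q\in\mathcal S_k$ equals $\langle Q\rangle$ for some $Q\in\mathcal P_k$ of order at least $r_k$.*

*(c) There is a linear functional $\Lambda$ on $\mathcal S_k$ such that $\Lambda(1)=1$ and $\Lambda\langle Q\rangle=0$ for every $Q\in\mathcal P_k$ of order greater than $r_k$.*

The proof is in Appendix A. Without the normalization $\langle Q\rangle=1$, the Padé approximant of the exponential would reach the order $2k+1$. The last term of Eq. (3) is the cost of normalization.

## III. Construction of the optimal sampler

We must extend the linear solution to higher orders in $V$ without using more than $k$ derivatives, and we must keep every error term extensive.

A *diagram* is a finite connected graph in which loops, multiple edges and open half-edges, called legs, are allowed. The degree of a vertex counts its half-edges. The weight $w$ of the diagram is the sum of the degrees. Its value is obtained by placing $\nabla^dV(\mathbf x)$ at each vertex of degree $d$, contracting along the edges, inserting a vector $\xi$ in each leg, and multiplying by $\sigma^w$. A diagram without legs is *closed*. All linear combinations below have coefficients that depend only on $k$.

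For $|\mathbf x|\le4\sqrt n$ and $|\xi|\le3\sqrt n$, a diagram $G$ of positive weight satisfies

$$
\|\nabla_{\mathbf x}^a\nabla_\xi^bG\|\le C\sigma^wn^{1-(a+b)/2}, \tag{8}
$$

provided its largest degree plus $a$ is at most $2k+2$. To see this, suppose $G$ has $v$ vertices, $j$ edges and $p$ legs, so that $w=2j+p$. Choose a spanning tree and expand each of the other $j-v+1$ edges in an orthonormal basis. By induction on the leaves, each resulting tree is bounded by the product of the norms of its tensors and vectors. Hence

$$
|G|\le\sigma^w\,n^{j-v+1}\,L^vn^{v-w/2}\,(3\sqrt n)^p=C\sigma^wn .
$$

A derivative along a unit vector either replaces one $\xi$ by that vector or adds a leg carrying it. Either operation supplies a factor $n^{-1/2}$, which proves Eq. (8).

Let $U=\sigma\xi\cdot\nabla_{\mathbf x}$ and $S=\sigma^2\Delta_{\mathbf x}$. By Leibniz's rule, $U$ adds a leg and $S$ adds an edge in all possible ways. Let $\langle\cdot\rangle$ also denote the standard Gaussian average over $\xi$, which joins legs in pairs. For a closed diagram $G_0$ we then have $\langle Q(U,S)G_0\rangle=\langle Q\rangle(S)G_0$.

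We call a function *admissible* if it is a linear combination of terms $Q(U,S)G_0$ in which $G_0$ is closed, with weight $w_0$ and largest degree $d_0\le k$, and $Q\in\mathcal P_{k-d_0}$ has order at least $r-w_0$. An admissible function involves at most $k$ derivatives of $V$. The next lemma shows that admissible functions can absorb every nonlinear contribution to the normalization.

**Lemma 2.** *Let $G$ be a closed diagram with $v\ge2$ vertices, all of degree at most $k$. Then $G=\langle f\rangle$ for an admissible $f$ made of diagrams with $v$ vertices.*

*Proof.* Suppose first that a closed diagram $G_0$ has $j_0$ edges and largest degree $d_0\le\min\{j_0,k\}$. Eq. (3) gives $2j_0+r_{k-d_0}\ge r_k$. By Lemma 1(b), $q(S)G_0$ is therefore the average of an admissible function for every $q\in\mathcal S_{k-d_0}$.

Now let $G$ have $j$ edges, and use induction on its largest degree $d$. If $d\le j$, take $G_0=G$ and $q=1$.

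Otherwise put $b=d-j>0$. A vertex of degree $d$ with $l$ loops meets $d-l\le j$ edges, so $l\ge b$. Remove $b$ of its loops and call the result $G_0$. This diagram has $j_0=j-b$ edges, and the chosen vertex now has degree $j_0$. The other degrees also sum to $j_0$. Thus $d_0=j_0$ and $2b\le k-d_0$, so $S^bG_0$ is the average of an admissible function.

A term of $S^bG_0$ can have a vertex of degree $d$ only if all $b$ new edges are loops at one vertex of degree $j_0$. For $v\ge3$, the chosen vertex is the only one of that degree. For $v=2$, the two vertices of $G_0$ have equal degrees and are interchangeable. Consequently $S^bG_0$ equals $G$ or $2G$, plus diagrams with $j$ edges, $v$ vertices and largest degree below $d$. The induction hypothesis applies to these. ∎

We generate the trial move by a polynomial change of variables,

$$
\mathbf y=\mathbf x+\sigma\eta,\qquad \eta=\xi+\nabla_\xi\varphi(\mathbf x,\xi), \tag{9}
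$$

where $\xi$ is a standard Gaussian vector conditioned on $|\xi|\le3\sqrt n$. For $|\mathbf x|>4\sqrt n$ we set $\varphi=0$. Elsewhere we determine $\varphi$ order by order, an idea familiar from Cornish–Fisher expansions and Lüscher's trivializing maps [14].

Provided the map $\xi\mapsto\eta$ is a diffeomorphism, the density of $\eta$ is, for any function $W$,

$$
\text{const}\times\exp\left[-\tfrac12|\eta|^2-W(\mathbf x,\eta)+\mathcal R\right]. \tag{10}
$$

The constant does not depend on $\mathbf x$, and

$$
\mathcal R=\xi\cdot\nabla_\xi\varphi+\tfrac12|\nabla_\xi\varphi|^2-\log\det(I+\nabla_\xi^2\varphi)+W(\mathbf x,\xi+\nabla_\xi\varphi).
$$

Take $\varphi=\sum\varphi_v$ and $W=\sum W_v$, with $1\le v<2r$. The terms of index $v$ are to be combinations of $v$-vertex diagrams with degrees between 1 and $k$. Expand $\log\det$ in traces of powers. Every operation in $\mathcal R$ joins legs into edges, so it preserves connectedness and degrees. The $v$-vertex part of $\mathcal R$ is

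$$
\mathcal N\varphi_v+W_v+R_v,\qquad \mathcal N=\xi\cdot\nabla_\xi-\Delta_\xi, \tag{11}
$$

where $R_1=0$ and $R_v$ is determined by the terms of smaller index.

Choose $Q\in\mathcal P_k$ of order at least $r$ with $\langle Q\rangle=1$, and put $W_1=[Q(U,S)-1]V$. Since $Q(0,0)=1$, no vertex of degree zero occurs in $W_1$. For $v\ge2$, Lemma 2 supplies an admissible $W_v$ with $\langle W_v\rangle=-\langle R_v\rangle$. In all cases $W_v+R_v$ has zero average.

The operator $\mathcal N$ multiplies a diagram with $p$ legs by $p$ and adds diagrams with $p-2$ legs. Eliminating the terms with the most legs first, we can choose $\varphi_v$ so that Eq. (11) contains only closed diagrams. Their sum equals its own average, which is zero because $\langle\mathcal N\varphi_v\rangle=0$. This completes the construction, and $V+W$ is admissible.

For $\sigma\le\sigma_0$, Eq. (8) gives $|\nabla_\xi\varphi|\le\sqrt n/10$ and $\|\nabla^2_\xi\varphi\|\le C\sigma\le1/2$. The map in Eq. (9) is therefore a diffeomorphism onto its image. By the contraction principle, that image contains the ball $|\eta|\le2\sqrt n$. The same contraction computes the reverse move, so the Metropolis ratio involves no unknown normalizing constant. A step with $\tau<\sigma/2$ requires $|\xi|<0.6\sqrt n$, which has probability at most $e^{-n/8}$.

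What remains of $\mathcal R$ is a finite sum of diagrams with at least $2r$ vertices, together with the traces of $(\nabla_\xi^2\varphi)^p$ for $p\ge2r$. Each vertex carries at least one factor of $\sigma$. Hence

$$
|\mathcal R|\le Cn\sigma^{2r}. \tag{12}
$$

To estimate the divergence, we use the midpoint $\bar{\mathbf x}=(\mathbf x+\mathbf y)/2$ and the symmetrized measure $\sqrt{\pi\pi^\dagger}$, as in Ref. [1]. Exchanging $\mathbf x$ and $\mathbf y$ fixes $\bar{\mathbf x}$ and reverses $\eta$. Take $\sigma_0\le1/2$ and consider the symmetric set

$$
\Omega=\{|\bar{\mathbf x}|\le3.5\sqrt n,\ |\eta|\le2\sqrt n\}.
$$

It has probability $\pi(\Omega)\ge1-Ce^{-cn}$. On $\Omega$, Eqs. (10) and (12) show that $\pi$ agrees, up to factors $e^{\pm Cn\sigma^{2r}}$, with

$$
\tilde\pi=\text{const}\times e^{-|\eta|^2/2-A(\bar{\mathbf x},\eta)},\qquad A(\bar{\mathbf x},\eta)=(V+W)(\bar{\mathbf x}-\sigma\eta/2,\eta).
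$$

Let

$$
\Xi=A(\bar{\mathbf x},\eta)-A(\bar{\mathbf x},-\eta)=(V+W)(\mathbf x,\eta)-(V+W)(\mathbf y,-\eta).
$$

Apply Taylor's formula about $\mathbf x$, with integral remainder, to each diagram of weight below $r$ that is evaluated at $\mathbf y$. By admissibility, all terms of weight below $r$ cancel. What is left is a finite sum of diagrams of weight at least $r$ and degree at most $r$, evaluated at points of the segment $[\mathbf x,\mathbf y]$ or integrated along it. Since $r+1\le2k+2$, Eq. (8) gives, at fixed $\bar{\mathbf x}$,

$$
|\nabla_\eta\Xi|\le C\sqrt n\,\sigma^r,\qquad \|\nabla_\eta^2A\|\le C\sigma\le\tfrac12 .
$$

We now use the Bakry–Émery–Herbst inequality [15]. If a probability density on a convex set is $e^{-\phi}$ with $\nabla^2\phi\ge\frac12I$, and if $|\nabla f|\le K$, then $\mathbb Ee^{f-\mathbb Ef}\le e^{K^2}$.

At fixed $\bar{\mathbf x}$, the normalized density $\sqrt{\tilde\pi\tilde\pi^\dagger}$ on the ball $|\eta|\le2\sqrt n$ meets this condition. It is even and $\Xi$ is odd, so $\Xi$ has mean zero. Since $\tilde\pi=\sqrt{\tilde\pi\tilde\pi^\dagger}\,e^{-\Xi/2}$, we obtain

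$$
\int\tilde\pi\,d\eta\le e^{Cn\sigma^{2r}}\int\sqrt{\tilde\pi\tilde\pi^\dagger}\,d\eta .
$$

Integration over $\bar{\mathbf x}$ yields $\int\sqrt{\pi\pi^\dagger}\ge e^{-Cn\sigma^{2r}}\pi(\Omega)$. This is Eq. (4), and Theorem 1 is proved.

## IV. The acceptance probability as a testing problem

Moves are rejected whenever some statistic can tell the direct move from the reverse one. Indeed, let $Y(\mathbf x,\mathbf y)$ be antisymmetric. Since $M$ is symmetric and $M\le\pi$, every nonnegative symmetric function $f$ satisfies

$$
\int f\,dM\le2\int_{Y\ge0}f\,d\pi . \tag{13}
$$

We shall use the functional $\Lambda$ to construct a statistic $Y$ that is negative on almost all long moves, however the sampler chooses them.

Let $\mathbf t=\sqrt\lambda\,\omega$, where $\lambda$ is uniform on $[1,2]$ and $\omega$ is independent and uniform on the unit sphere. Denote their average by $\mathrm E$. Let $H$ be the smooth centered Gaussian field with covariance $\epsilon^2n\,\mathrm E\cos[\mathbf t\cdot(\mathbf x-\mathbf y)]$, where $\epsilon>0$ is small and depends only on $k$. For real polynomials $P$ and $\tilde P$,

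$$
\mathrm{Cov}\big(P(\nabla)H(\mathbf x),\tilde P(\nabla)H(\mathbf y)\big)=\epsilon^2n\,\mathrm E\left[P(i\mathbf t)\overline{\tilde P(i\mathbf t)}\,e^{i\mathbf t\cdot(\mathbf x-\mathbf y)}\right]. \tag{14}
$$

Choose a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,16]$ and to 0 on $[25,\infty)$, and set

$$
V(\mathbf x)=\tfrac12|\mathbf x|^2+\chi(|\mathbf x|^2/n)\,H(\mathbf x).
$$

We reweight the law $\mathbb P$ of $H$ by the partition function, $d\hat{\mathbb P}\propto Z\,d\mathbb P$. This is the planting device used for disordered systems [16]. If $H\sim\hat{\mathbb P}$ and $\mathbf x\sim\rho$, their joint law is proportional to $e^{-V(\mathbf x)}d\mathbf x\,d\mathbb P$. Given $\mathbf x$ with $|\mathbf x|\le3\sqrt n$, the field is therefore Gaussian, with unchanged covariance and with mean $-\mathrm{Cov}(H(\cdot),H(\mathbf x))$.

Appendix C provides an event $\mathcal G$ with $\hat{\mathbb P}(\mathcal G)\ge1/2$ on which $V\in\mathcal V_n$, $\frac12I\le\nabla^2V\le\frac32I$, and

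$$
\int_{|\mathbf x|>3\sqrt n}|\mathbf x|^2\rho\,d\mathbf x\le Cne^{-n}. \tag{15}
$$

Fix $\mathbf x$ and $\mathbf y$ in the ball of radius $3\sqrt n$, and put $\mathbf z=\mathbf y-\mathbf x$. Assume $\tau\ge n^{-1/(2r)}$, and note that $\tau\le6$. For $Q\in\mathcal P_k$ define

$$
H_Q=Q(\mathbf z\cdot\nabla,\tau^2\Delta)H(\mathbf x),\qquad H_Q^\dagger=Q(-\mathbf z\cdot\nabla,\tau^2\Delta)H(\mathbf y).
$$

In Eq. (14), the two operators become $u=i\tau\sqrt\lambda\,\zeta$ and $s=-\tau^2\lambda$, where $\zeta$ has the law of $\sqrt n\,\omega_1$. Write $(f,g)_\tau=\mathrm E[f(u,s)\overline{g(u,s)}]$ for these values. This product is real when $f$ and $g$ have real Taylor coefficients. Then

$$
\mathrm{Cov}(H_Q-H_Q^\dagger,\,H_{Q'}-H_{Q'}^\dagger)=\epsilon^2n\,(\delta Q,\delta Q')_\tau .
$$

Let $\langle Q\rangle_n\in\mathcal S_k$ be the average of $Q$ over $\omega$ alone. It is given by Eq. (7) with $(2i-1)!!$ replaced by $\mathrm E\zeta^{2i}=(2i-1)!!+O(1/n)$. Appendix B deduces from Lemma 1 that

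$$
|\Lambda\langle Q\rangle_n|\le C\tau^{-r}\|\delta Q\|_\tau,\qquad Q\in\mathcal P_k, \tag{16}
$$

and that $\|\delta Q\|_\tau$ is a norm on $\mathcal P_k$. Hence there is a unique $Q_*\in\mathcal P_k$, depending only on $n$ and continuously on $\tau$, such that $(\delta Q_*,\delta Q)_\tau=2\Lambda\langle Q\rangle_n$ for all $Q$. It satisfies $\|\delta Q_*\|_\tau\le C\tau^{-r}$. Our statistic is

$$
Y=H_{Q_*}-H_{Q_*}^\dagger .
$$

It is antisymmetric and has variance at most $Cn\tau^{-2r}$. Reflection through the midpoint preserves $\mathbb P$ and exchanges $H_Q$ with $H_Q^\dagger$. It follows that

$$
\mathrm{Cov}(Y,H_Q)=\tfrac12\mathrm{Cov}(Y,H_Q-H_Q^\dagger)=\epsilon^2n\,\Lambda\langle Q\rangle_n . \tag{17}
$$

Choose $q\in\mathcal S_k$ such that $(q,p)_\tau=\Lambda(p)$ for all $p\in\mathcal S_k$. This is possible because $\lambda$ has a density. Write

$$
Y=Y_0+Y_1,\qquad Y_0=H_q=\sum_{b\le k/2}c_b(\tau)\,\Delta^bH(\mathbf x).
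$$

By Eq. (14), $\mathrm{Cov}(Y_0,H_Q)=\epsilon^2n\,(q,\langle Q\rangle_n)_\tau$, which equals the right-hand side of Eq. (17). Thus $Y_1$ is uncorrelated with every $H_Q$.

The variable $Y_1$ is also invariant under the rotations about the line through $\mathbf x$ and $\mathbf y$. Averaging $P(\nabla)H(\mathbf x)$ over these rotations gives some $H_Q$ whenever $\deg P\le k$. Therefore $Y_1$ is independent of $H(\mathbf x),\ldots,\nabla^kH(\mathbf x)$, that is, of everything the sampler sees. The sampler can predict only $Y_0$, and $Y_0$ *does not depend on the direction of the move*.

Both $Y_0$ and $Y_1$ have variance at most $Cn\tau^{-2r}$. The covariance matrix of the variables $\Delta^bH(\mathbf x)$ is $\epsilon^2n$ times a fixed nonsingular matrix, so $|c_b(\tau)|\le C\tau^{-r}$.

Now draw $H$ from $\hat{\mathbb P}$, $\mathbf x$ from $\rho$, and $\mathbf y$ from the sampler. For fixed $\mathbf x$ and $\mathbf y$, planting leaves the mean of $Y_1$ at zero. By Eq. (17) with $Q=1$, it shifts the mean of $Y_0$ to $-\epsilon^2n\Lambda(1)=-\epsilon^2n$. Hence

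$$
Y=-\epsilon^2n+\sum_bc_b(\tau)\,\Gamma_b+Y_1 ,
$$

where $\Gamma_b$ is $\Delta^bH(\mathbf x)$ minus its conditional mean given $\mathbf x$.

Given $\mathbf x$, the $\Gamma_b$ are centered Gaussians of variance at most $Cn$, and they do not involve $\mathbf y$. Given $\mathbf x$, the observed derivatives and the proposed point $\mathbf y$, the variable $Y_1$ is a centered Gaussian of variance at most $Cn\tau^{-2r}$. If $\tau\ge a$ and $Y\ge0$, then either $\max_b|\Gamma_b|\ge cna^r$ or $Y_1\ge\epsilon^2n/2$. For $a\ge n^{-1/(2r)}$, we conclude that

$$
\hat{\mathbb P}\big(|\mathbf x|,|\mathbf y|\le3\sqrt n,\ \tau\ge a,\ Y\ge0\big)\le Ce^{-2c_1na^{2r}} \tag{18}
$$

with a constant $c_1>0$.

Let $\Psi(H)$ be the integral of $e^{c_1n\tau^{2r}}$ against $\pi$ over the event in Eq. (18), taken with $a=n^{-1/(2r)}$. Integrating the tail bound shows that $\Psi$ has bounded mean under $\hat{\mathbb P}$. Since $\hat{\mathbb P}(\mathcal G)\ge1/2$, some $H\in\mathcal G$ has $\Psi(H)\le C$. For this potential, Eq. (13) gives

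$$
\int_{|\mathbf x|,|\mathbf y|\le3\sqrt n}e^{c_1n\tau^{2r}}dM\le e^{c_1}+2\Psi(H)\le C .
$$

Both marginals of $M$ are at most $\rho$. The remaining moves therefore have mass at most $2e^{-n}$, and by Eq. (15) they contribute at most $Ce^{-n}$ to $\mathcal J$. Markov's inequality and the bound $\tau^2\le Cn^{-1/r}e^{c_1n\tau^{2r}}$ now give both parts of Eq. (5). Theorem 2 is proved.

The same potential also bounds the relaxation time. The Cramér–Rao inequality gives each coordinate a variance of at least $2/3$. Using the coordinates as trial functions shows that the spectral gap of the chain is at most $\mathcal J\le Cn^{-1/r}$.

## V. Scaling with the number of derivatives: examples

By Eq. (6), the optimal displacement per coordinate is $n^{-\alpha_k}$, with the following exponents.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_k$ | 1/2 | 1/6 | 1/6 | 1/10 | 1/14 | 1/18 | 1/18 | 1/22 |

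For $k=1$, the polynomial is $Q=1+u/2$. Eq. (11) gives $\varphi=-\frac12\sigma\,\xi\cdot\nabla V$ and $W_2=\frac18\sigma^2|\nabla V|^2$. Apart from the truncations, the construction returns SMC.

For $k=2$, the only polynomials of order 5 are the multiples of $1+u/2+u^2/12$, which represents the corrected trapezoidal rule. Its average is $1+s/12$. Normalizing the window thus puts a term $\sigma^2[\Delta V(\mathbf y)-\Delta V(\mathbf x)]/12$ into the logarithm of the Metropolis ratio. This term is of third order, like the error that the Hessian was meant to remove. Theorem 2 shows that no other use of the Hessian avoids the difficulty, including moves along selected eigenvectors and windows with atoms.

For $k=3$, one solution is

$$
Q=1+\frac u2+\frac{u^2-s}{12}-\frac{su}{24}.
$$

To first order in $V$, it reproduces the drift and covariance of fMALA [8]. The exponent obtained there for independent particles is thus attainable on $\mathcal V_n$, and three derivatives cannot improve on it.

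The first faster sampler appears at $k=4$. It is generated by

$$
Q=1+\frac u2+\frac{3(u^2-s)}{20}+\frac{u^3}{30}-\frac{3su}{40}+\frac{u^2(u^2-3s)}{240},
$$

which has order 7 and average 1.

## VI. Conclusions

For a fully coupled system, the benefit of local information is set by two competing requirements. Detailed balance alone would gain two orders per derivative. Normalization takes back two orders for every four derivatives, so that $r_k$ grows as $3k/2$. A general-purpose sampler that seeks a better exponent than SMC must therefore compute third derivatives or evaluate the potential away from the current point.

These statements concern the worst case over $\mathcal V_n$. For special potentials, such as harmonic ones, the Hessian is of course valuable. Theorem 1 controls equilibrium acceptance and displacement, and it gives no bound on the time needed to cross energy barriers. Its diagrams are also expensive for dense tensors, so it establishes what $k$ derivatives allow rather than a saving in computer time. Theorem 2 holds regardless of the computation spent on each move, and it extends to every class of potentials that contains $\mathcal V_n$.

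## Appendix A: Proof of Lemma 1

The function $e^{-u/2}\delta Q$ is odd in $u$, so every finite order is odd. Let $p(u)\ne0$ have degree at most $K$. Differentiating $p(u)-e^up(-u)$ a total of $K+1$ times gives $e^u$ multiplied by a nonzero polynomial of degree at most $K$. The order of $p$ is therefore at most $2K+1$.

Write $Q=\sum_ls^lQ_l(u)$, with $\deg Q_l\le k-2l$. The order of $Q$ is the smallest order of its terms, and a nonzero term $s^lQ_l$ has order at most $2k+1-2l$. This proves (a).

The classical Padé polynomials

$$
N_K(u)=\sum_{j=0}^K\frac{(2K-j)!}{j!\,(K-j)!}\,u^j
$$

have order exactly $2K+1$, by Hermite's identity

$$
N_K(u)-e^uN_K(-u)=\frac{(-1)^{K+1}u^{2K+1}}{K!}\int_0^1e^{\theta u}\theta^K(1-\theta)^K\,d\theta .
$$

Put $h=\lfloor k/2\rfloor$. For $0\le m\le h$, let $\mathcal K_m\subset\mathcal P_k$ be the subspace of polynomials of order at least $2k+1-2m$. In this subspace $Q_l=0$ for $l>m$. For $l\le m$, the term $s^lQ_l$ has $m-l+1$ possible orders, so it ranges over a space of at most that dimension. Hence the polynomials

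$$
B_{lb}=s^lu^{2(b-l)}N_{k-2b}(u),\qquad 0\le l\le b\le m,
$$

whose orders are $2k+1-2b$, form a basis of $\mathcal K_m$.

For $b\le i\le h$, the coefficient of $s^i$ in $\langle B_{lb}\rangle$ is

$$
\frac{(2k-2b-2i)!\,(2i-2l-1)!!}{(2i-2b)!\,(k-2i)!},
$$

and it vanishes for $i<b$. In both cases it equals $\gamma_i\,p_{lb}(2i)$, where

$$
\gamma_i=\frac{(2k-2m-2i)!}{2^i\,i!\,(k-2i)!}>0,
$$

$$
p_{lb}(z)=\prod_{j=0}^{b-1}(z-2j)\,\prod_{j=l}^{b-1}(z-2j-1)\,\prod_{j=2b}^{2m-1}(2k-j-z).
$$

The degree of $p_{lb}$ is $2m-l$.

We claim that the $2m+1$ polynomials $p_{00}$, $p_{bb}$ and $p_{b-1,b}=(z-2b+1)p_{bb}$, with $1\le b\le m$, are linearly independent. A nontrivial relation would read $a_0p_{00}+\sum_{b\ge1}\ell_b\,p_{bb}=0$, with affine functions $\ell_b$ that are not all zero. Take the largest $b$ with $\ell_b\ne0$. At $z=2k-2b+1$ and $z=2k-2b+2$, every $p_{b'b'}$ with $b'<b$ vanishes. The polynomial $p_{bb}$ does not, because $2b\le k$. Then $\ell_b$ has two zeros, a contradiction.

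The $p_{lb}$ therefore span all polynomials of degree at most $2m$, and

$$
\langle\mathcal K_m\rangle=\Big\{\sum_{i=0}^h\gamma_i\,p(2i)\,s^i:\ \deg p\le2m\Big\}.
$$

If $2m\ge h$, interpolation shows that this space is all of $\mathcal S_k$. If $2m<h$, it does not contain 1, since $p$ would have $h$ zeros without vanishing identically. The least $m$ with $2m\ge h$ is $\lfloor(k+2)/4\rfloor$, which proves (b).

For this $m$, the polynomials of order greater than $r_k$ form $\mathcal K_{m-1}$, understood as $\{0\}$ when $m=0$. Their averages form a subspace that does not contain 1. This proves (c).

## Appendix B: Proof of Eq. (16)

By Lemma 1(a), $\delta$ is injective on $\mathcal P_k$. Choose a basis $Q^{(j)}$ adapted to the filtration by order, so that the lowest-weight parts of the $\delta Q^{(j)}$ are linearly independent. Let $w_j\le2k+1$ be the order of $Q^{(j)}$. The functions

$$
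f_j=\tau^{-w_j}\,\delta Q^{(j)}(i\tau\sqrt\lambda\,\zeta,-\tau^2\lambda)
$$

extend smoothly to $\tau\in[0,6]$. Since $|e^u|=1$, they and their $\tau$-derivatives are bounded by a polynomial in $|\zeta|$. As $n\to\infty$, the variable $\zeta$ converges to a standard Gaussian, with all moments bounded. The Gram matrix of the $f_j$ therefore converges uniformly on $[0,6]$ to a continuous limit.

That limit is nonsingular. For $\tau>0$, an entire function of $(u,s)$ that vanishes on an open subset of $i\mathbb R\times\mathbb R$ is identically zero. For $\tau=0$, the same argument applies to the lowest-weight parts. By compactness, for large $n$ and $Q=\sum a_jQ^{(j)}$,

$$
\|\delta Q\|_\tau\ge c\max_j|a_j|\,\tau^{w_j}.
$$

Lemma 1(c) gives $\Lambda\langle Q^{(j)}\rangle=0$ whenever $w_j>r$. Therefore

$$
|\Lambda\langle Q\rangle_n|\le C\max_{w_j\le r}|a_j|+\frac Cn\max_j|a_j|\le C\big(\tau^{-r}+n^{-1}\tau^{-2k-1}\big)\|\delta Q\|_\tau .
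$$

Since $n^{-1}\le\tau^{2r}$ and $r\ge k+1$, the second term in parentheses is bounded. As $\tau\le6$, this proves Eq. (16).

## Appendix C: Regularity of the random potential

We use the inequalities of Dudley and Borell–TIS [17] in the following form. Let a centered Gaussian process be indexed by a set of bounded diameter in $\mathbb R^N$. Suppose its standard deviations are at most $b$, and those of its increments are at most $b$ times the Euclidean distance. Then the supremum of its absolute value exceeds $Cb(\sqrt N+a)$ with probability at most $2e^{-a^2/2}$.

Apply this to $\nabla^jH(\sqrt n\,\theta)[\mathbf v_1,\ldots,\mathbf v_j]$, with $|\theta|\le5$ and unit vectors $\mathbf v_i$. Here $N=(j+1)n$. The moment bounds $\mathrm E|\mathbf t\cdot\mathbf v|^{2p}\le C_p|\mathbf v|^{2p}n^{-p}$, together with Eq. (14) and Hölder's inequality, allow $b=C\epsilon n^{(1-j)/2}$.

The $j$th derivative of $\chi(|\mathbf x|^2/n)$ has norm at most $Cn^{-j/2}$. Thus there is a constant $C_0$, independent of $\epsilon$, for which the event

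$$
\mathcal G=\Big\{\big\|\nabla^j\big(V-\tfrac12|\mathbf x|^2\big)\big\|\le C_0\epsilon\,n^{1-j/2}\ \text{ for all }\mathbf x\text{ and }0\le j\le2k+2\Big\}
$$

has $\mathbb P(\mathcal G^c)\le e^{-n}$.

The variance of $\chi H$ at any point is at most $\epsilon^2n$, so Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le e^{\epsilon^2n/2}\,\mathbb EZ$. By the Cauchy–Schwarz inequality,

$$
\hat{\mathbb P}(\mathcal G^c)\le e^{(\epsilon^2-1)n/2}\le\tfrac12 .
$$

Take $\epsilon\le1/2$ with $C_0\epsilon\le1/10$. On $\mathcal G$, Eq. (2) and the bounds on the Hessian are immediate. Moreover, $\rho$ is at most $e^{n/5}$ times the standard Gaussian density, which gives the set $|\mathbf x|>3\sqrt n$ a mass of at most $e^{-2.9n}$. This yields the tail condition in the definition of $\mathcal V_n$. One more application of the Cauchy–Schwarz inequality yields Eq. (15).

## References

[1] C. Predescu, *Entropic effects in large-scale Monte Carlo simulations*, arXiv:physics/0703225.

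[2] C. Pangali, M. Rao, and B. J. Berne, Chem. Phys. Lett. **55**, 413 (1978).

[3] P. J. Rossky, J. D. Doll, and H. L. Friedman, J. Chem. Phys. **69**, 4628 (1978).

[4] G. O. Roberts and J. S. Rosenthal, J. R. Stat. Soc. B **60**, 255 (1998).

[5] Y. V. Fyodorov and H.-J. Sommers, Nucl. Phys. B **764**, 128 (2007).

[6] G. O. Roberts, A. Gelman, and W. R. Gilks, Ann. Appl. Probab. **7**, 110 (1997).

[7] J. Vogrinc, S. Livingstone, and G. Zanella, *Optimal design of the Barker proposal and other locally-balanced Metropolis–Hastings algorithms*, arXiv:2201.01123.

[8] A. Durmus, G. O. Roberts, G. Vilmart, and K. C. Zygalakis, *Fast Langevin based algorithm for MCMC in high dimensions*, arXiv:1507.02166.

[9] P. Dobson, J. M. Sanz-Serna, and K. C. Zygalakis, *Optimal scaling of MCMC algorithms: the Hamiltonian approach*, arXiv:2607.00586.

[10] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang, *Exact simulation of diffusions and improved algorithms for log-concave sampling*, arXiv:2608.05022.

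[11] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet, *Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm*, arXiv:2012.12810.

[12] Y. T. Lee, R. Shen, and K. Tian, *Lower bounds on Metropolized sampling methods for well-conditioned distributions*, arXiv:2106.05480.

[13] S. Caracciolo, A. Pelissetto, and A. D. Sokal, *A general limitation on Monte Carlo algorithms of Metropolis type*, arXiv:hep-lat/9307021.

[14] M. Lüscher, Commun. Math. Phys. **293**, 899 (2010).

[15] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[16] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, in Proc. 49th IEEE FOCS (2008).

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).
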